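\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\pd}{\phi^{\scriptscriptstyle\mathcal{D}}}
\newcommand{\pt}{\phi_{true}}
\newcommand{\ex}{\epsilon^{\xi}}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Ran}{Range}
\DeclareMathOperator{\Tr}{Tr}

\title{The Small Noise Limit under a Data-Adaptive Prior:\\
A Proof without Eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
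In Bayesian learning of a kernel in an operator, the prior decides whether the posterior mean stays bounded as the noise disappears. Chada, Lang, Lu and Wang took the prior covariance proportional to the normal operator. For an operator of finite rank, they proved that the posterior mean has a small noise limit whatever the model error, and that this limit tends to the identifiable part of the kernel as the model error vanishes. We give a simpler proof. On the range of the normal operator, the mean solves a square linear system that is still nonsingular at zero noise, so the limit is found by substitution. The spectral theorem, the Gaussian law of the noise and its Karhunen--Lo\`eve expansion are not needed. A separate supplement gives a convergence rate and determines when the limit exists for infinite rank.
\end{abstract}

\noindent\textbf{Keywords}: small noise limit, data-adaptive prior, kernels in operators, model error\\
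\textbf{2020 Mathematics Subject Classification}: 62F15, 47A52, 15A09

\tableofcontents

\section{Introduction}

A few input-output pairs rarely determine the kernel of a nonlocal operator. The loss function is flat in some directions, and a non-degenerate Gaussian prior can amplify errors in those directions without bound as the noise level decreases.

Chada, Lang, Lu and Wang \cite{CLLW} removed this instability with a data-adaptive prior. Their main result, \cite[Theorem 4.2]{CLLW}, states that its posterior mean has a small noise limit. We prove that theorem in full, using only that an injective linear map of a finite-dimensional space to itself is invertible, and Cramer's rule.

\subsection{Problem setup}

The setting is that of \cite{CLLW}. Let $\Omega\subset\mathbb{R}^d$ carry a finite measure $\nu$, such as Lebesgue measure on a bounded domain or counting measure on a finite set, and let $\Y=L^2(\Omega,\nu)$. A kernel $\phi$ defines the operator
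\[
R_\phi[u](y)=\int_\Omega \phi(y-x)\,g[u](x,y)\,\nu(dx),
\]
where $g$ is known. For inputs $u^1,\dots,u^N$ with $|g[u^k]|\le M<\infty$, we observe
\begin{equation}\label{eq:model}
f^k=R_{\pt}[u^k]+\xi^k+\sigma W^k,\qquad 1\le k\le N.
\end{equation}
Here $\xi^k\in\Y$ is a model error and $W^k$ is a white noise, that is, a linear map $h\mapsto\ip{h,W^k}_\Y$ from $\Y$ to random variables with $\E\ip{h,W^k}_\Y^2=\|h\|_\Y^2$. In the \emph{small noise limit}, $\sigma\to0$ while the inputs, the model errors and the normalized noise stay fixed.

Kernels belong to $L^2_\rho$, where the exploration measure $\rho$ is given by
\[
\int h\,d\rho=\frac1{ZN}\sum_{k=1}^N\int_\Omega\int_\Omega h(y-x)\,|g[u^k](x,y)|\,\nu(dx)\nu(dy),
\]
and $Z$ makes its mass one. Norms and inner products without a subscript refer to $L^2_\rho$. The data enter the likelihood through the \emph{normal operator} $\LL$ and the vector $\pd$, defined by
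\begin{equation}\label{eq:normal}
\ip{\psi,\LL\phi}=\frac1N\sum_{k=1}^N\ip{R_\psi[u^k],R_\phi[u^k]}_\Y,
\qquad
\ip{\psi,\pd}=\frac1N\sum_{k=1}^N\ip{R_\psi[u^k],f^k}_\Y .
\end{equation}

\subsection{Proposed: setting the noise level to zero}

The data-adaptive prior is $\mathcal N(0,\lambda_*^{-1}\LL)$, with a hyper-parameter $\lambda_*>0$. Its posterior mean is $(\LL^2+\sigma^2\lambda_*I)^{-1}\LL\pd$. Since $\LL$ has a null space, this expression appears singular at $\sigma=0$. The proof in \cite{CLLW} deals with this by diagonalizing $\LL$, finding the law of the noise in $\pd$, expanding every term in the eigenbasis, and passing to the limit in each coordinate.

These steps can be omitted. Both the mean and $\LL\pd$ lie in the range of $\LL$. For finite rank, the equation between them is nonsingular on that space at $\sigma=0$, and we may evaluate it there.

Sect.~\ref{sec:setting} checks that the objects above are well defined. Sect.~\ref{sec:limit} proves the theorem, illustrates it, and states a supplement whose proof is in the appendix. Sect.~\ref{sec:conc} concludes. No proof below relies on a result of \cite{CLLW}.

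\subsection{Related work}\label{sec:related}

\paragraph{Data-adaptive priors and regularization.}
The estimator appears as a regularization method in Lu, Lang and An \cite{LLA}. They note that it discards perturbations in the null space, and they write its error in operator form \cite[Sect.~3.2]{LLA}; our appendix starts from that identity. The small noise limit is studied by Lang and Lu \cite[Proposition 3.1 and Theorem 3.3]{LL} and by Wang, Lu and Yu \cite[Theorem 3.4]{WLY}, who obtain rates for a tuned hyper-parameter. These two analyses, like that of \cite{CLLW}, are carried out in the eigenbasis of $\LL$. For consistency under general Gaussian priors on Hilbert spaces, see \cite{FS}.

\paragraph{Overdetermined Bayesian problems.}
When the forward matrix is injective and the prior is non-degenerate, it is standard to find the small noise limit by substitution; see Stuart \cite[Sect.~2]{Stuart} and Sanz-Alonso, Stuart and Taeb \cite[Sect.~2.2.1]{SST}. We borrow this argument. Our observation is that it also proves the theorem of \cite{CLLW}, although the problem there is underdetermined and the prior is degenerate. Testing the error equation against the error, as we do in the appendix, is likewise standard in consistency proofs \cite{SST}.

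\paragraph{Generalized inverses.}
The deterministic counterpart of the theorem is the formula $(A^*A+tI)^{-1}A^*\to A^\dagger$ as $t\downarrow0$, due to den Broeder and Charnes. It can be proved by the spectral theorem \cite[Theorem 4.3]{BH} or by reduction to a nonsingular matrix (see \cite{BG}). Our argument is of the second kind, and does not invoke the formula. Restriction to the complement of the null space is the usual construction of $A^\dagger$. The alternative between convergence and blow-up in Proposition~\ref{prop:extra} is classical for noise-free Tikhonov regularization. For both, see \cite{EHN}.

\section{The normal operator and the posterior}\label{sec:setting}

\subsection{Function space of identifiability}

By the Cauchy--Schwarz inequality,
\[
|R_\psi[u^k](y)|^2\le M\nu(\Omega)\int_\Omega|\psi(y-x)|^2\,|g[u^k](x,y)|\,\nu(dx).
\]
Integrating in $y$ and averaging in $k$ gives $\frac1N\sum_k\|R_\psi[u^k]\|_\Y^2\le M\nu(\Omega)Z\|\psi\|^2$. Thus \eqref{eq:normal} defines a bounded, self-adjoint, nonnegative operator $\LL$. The \emph{function space of identifiability} is
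\[
H=\Null(\LL)^\perp=\overline{\Ran(\LL)} .
\]
Let $P$ be the orthogonal projection onto $H$, and let $\LL_H:H\to H$ be the restriction of $\LL$, so that $\LL=\LL_HP$.

Inserting \eqref{eq:model} into \eqref{eq:normal} gives, by linearity,
\begin{equation}\label{eq:data}
\pd=\LL\pt+\ex+\sigma z,
\end{equation}
where $\ex$ and $z$ are defined like $\pd$, with $\xi^k$ and $W^k$ in place of $f^k$. Neither depends on $\sigma$. The vector $\ex$ exists by the Riesz theorem. As for $z$, the functional $w(\psi)=\frac1N\sum_k\ip{R_\psi[u^k],W^k}_\Y$ satisfies $\E\,w(\psi)^2\le\ip{\psi,\LL\psi}$ by convexity, so it vanishes on $H^\perp$. When $\LL$ has finite rank, $w$ is therefore represented by the finite sum
\begin{equation}\label{eq:z}
z=\sum_j w(h_j)h_j,
\end{equation}
where $\{h_j\}$ is any orthonormal basis of $H$.

From now on $\ex$ may be any vector of $L^2_\rho$. This also covers computational errors in $\pd$ that fall outside $H$.

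\subsection{The posterior mean}

The subject of the theorem is the posterior mean $\mu_\sigma$, written $\mu_1^{\scriptscriptstyle\mathcal D}$ in \cite{CLLW}. It is the solution in $H$ of
\begin{equation}\label{eq:mean}
(\LL_H^2+\sigma^2\lambda_*I_H)\,\mu_\sigma=\LL\pd .
\end{equation}
For $\sigma>0$ the operator on the left is at least $\sigma^2\lambda_*I_H$, so the solution exists and is unique. Remark~\ref{rmk:bayes} recalls how \eqref{eq:mean} comes from Bayes' formula.

\section{The small noise limit}\label{sec:limit}

\subsection{The main theorem}

\begin{theorem}[Small noise limit; {\cite[Theorem 4.2]{CLLW}}]\label{thm:main}
Let $\LL$ have finite rank. Let $\lambda_*>0$ be fixed or, more generally, depend on $\sigma$ and the data so that $\sigma^2\lambda_*\to0$. Then $\LL_H$ is invertible and, for all $\pt,\ex\in L^2_\rho$ and every realization of $z$,
\begin{equation}\label{eq:limit}
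\lim_{\sigma\to0}\mu_\sigma=P\pt+\LL_H^{-1}P\ex \qquad\text{in }L^2_\rho .
\end{equation}
This limit tends to $P\pt$ as $P\ex\to0$.
\end{theorem}

\begin{proof}
The space $H$ is finite-dimensional, and $\LL_H$ is injective because $H\perp\Null(\LL)$. Hence $\LL_H$ is invertible. So \eqref{eq:mean} is a square linear system whose matrix tends to the invertible matrix $\LL_H^2$. By Cramer's rule, its solution tends to the solution of the limiting system. Using \eqref{eq:data} and $\LL=\LL_HP$,
\[
\mu_\sigma\longrightarrow \LL_H^{-2}\LL(\LL\pt+\ex)=P\pt+\LL_H^{-1}P\ex .
\]
The last term has norm at most $\|\LL_H^{-1}\|\,\|P\ex\|$, which gives the final claim.
\end{proof}

\begin{remark}[Bayes' formula]\label{rmk:bayes}
For finite rank, the prior is a non-degenerate Gaussian on $H$ with precision $\lambda_*\LL_H^{-1}$. The likelihood in \cite{CLLW} is proportional to $\exp\{-(\ip{\phi,\LL\phi}-2\ip{\phi,\pd})/(2\sigma^2)\}$. The posterior is thus Gaussian on $H$, and its mean, which is also its mode, solves $(\LL_H+\sigma^2\lambda_*\LL_H^{-1})\mu_\sigma=P\pd$. Applying $\LL_H$ gives \eqref{eq:mean}.
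\end{remark}

\begin{remark}[Relation to the original statement]
In \cite{CLLW}, $H$ is written as the span of the eigenfunctions $\psi_1,\dots,\psi_K$ with positive eigenvalues, and $P\ex$ as $\sum_{i\le K}\ex_i\psi_i$. With this notation, \eqref{eq:limit} is the limit found there. From hypotheses (A1)--(A2) of \cite{CLLW} we have kept only the finiteness of the rank. The L-curve rule of \cite[Sect.~5.1]{CLLW} selects $\lambda_*\le\|\LL\|$, so that data-dependent choice is covered.
\end{remark}

Table~\ref{tab:compare} lists the steps of the original proof and what becomes of each.

\begin{table}[ht]
\centering
\caption{Steps in the two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\smallskip
\begin{tabularx}{\textwidth}{Xl}
\toprule
Proof in \cite{CLLW} & Present proof\\
\midrule
Split $\pd$ into signal, model error and noise & Kept, as \eqref{eq:data}\\
Obtain an eigenbasis of $L^2_\rho$ from the spectral theorem & Injectivity of $\LL_H$\\
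Find the Gaussian law of the noise term (Theorem 2.7(a)) & Not needed\\
Expand that term in a Karhunen--Lo\`eve series to get the coordinates of $\pd$ (proof of Proposition 3.2) & Not needed\\
Compute the coordinates of the mean for $i\le K$ and $i>K$, and take their limits & One substitution\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Example: a Toeplitz matrix}

Take the $2\times2$ Toeplitz problem of \cite[Sect.~5.2]{CLLW} with the single input $u=(1,1)^\top$. Kernels are functions on $\{-1,0,1\}$, with $\rho=(\frac14,\frac12,\frac14)$ and
\[
\LL=\begin{pmatrix}4&4&0\\2&4&2\\0&4&4\end{pmatrix}.
\]
The space $H$ consists of the affine functions. Writing $t=\sigma^2\lambda_*$, we have
\[
\det(\LL^2+tI)=t(t+16)(t+64),\qquad \det(\LL_H^2+tI_H)=(t+16)(t+64).
\]
Restriction to $H$ removes the factor $t$, which was the only obstacle to setting $\sigma=0$.

\subsection{A supplement: rate and infinite rank}

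The next result is not used in Theorem~\ref{thm:main}. It shows that eigenfunctions can also be avoided when the rank is infinite. Assume $\Tr\LL<\infty$, as is necessary for the prior to be a measure on $L^2_\rho$. The series \eqref{eq:z} then converges in $H$ almost surely, with $\E\|z\|^2\le\sum_j\ip{h_j,\LL h_j}=\Tr\LL$. As in \cite{CLLW}, the mean is given by \eqref{eq:mean}.

\begin{proposition}[Criterion for a small noise limit]\label{prop:extra}
Let $\Tr\LL<\infty$ and fix $\lambda_*>0$. Almost surely, the following hold as $\sigma\to0$.
\begin{itemize}
\item[(a)] If $P\ex\in\Ran(\LL)$, then $\mu_\sigma\to\phi_0:=P\pt+\LL_H^{-1}P\ex$. For finite rank, moreover,
\[
\|\mu_\sigma-\phi_0\|^2\le\sigma^2\,\|\LL_H^{-1}\|^2\big(\|z\|^2+\lambda_*\|\phi_0\|^2\big).
\]
\item[(b)] If $P\ex\notin\Ran(\LL)$, then $\|\mu_\sigma\|\to\infty$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app}. Without model error, part (a) gives $\mu_\sigma\to P\pt$ for every $\pt\in L^2_\rho$. On the other hand, a compact operator of infinite rank does not have closed range, so case (b) occurs for some $\ex$. The rank hypothesis in Theorem~\ref{thm:main} therefore cannot be dropped.

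\subsection{Limitations}

The original proof is already short once its preparations are in place. Our gain is the removal of those preparations, by the classical means credited in Sect.~\ref{sec:related}. We do not treat the separate comparisons with non-degenerate priors in \cite[Theorems 4.3--4.4]{CLLW}. For infinite rank we obtain no rate; the rates in \cite{LL,WLY} use assumptions on the spectrum and on the smoothness of $\pt$.

\section{Conclusion}\label{sec:conc}

The data-adaptive prior confines the posterior to the function space of identifiability. A normal operator of finite rank is invertible on this space, so the equation for the posterior mean is regular at zero noise. The existence of the limit, its value, and its continuity in the model error all follow from this fact.

\appendix
\section{Appendix: proof of the supplement}\label{app}

We use one estimate. For $s>0$ and $x,p,q\in H$,
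\begin{equation}\label{eq:energy}
(\LL^2+s^2I)x=s\LL p-s^2q
\quad\Longrightarrow\quad
\|\LL x\|^2+s^2\|x\|^2\le s^2\big(\|p\|^2+\|q\|^2\big).
\end{equation}
Indeed, pairing the equation with $x$ gives $\|\LL x\|^2+\|sx\|^2=\ip{\LL x,sp}-\ip{sx,sq}$. Now apply $2|\ip{a,b}|\le\|a\|^2+\|b\|^2$ to both terms on the right.

\begin{proof}[Proof of Proposition~\ref{prop:extra}]
Fix a realization $z\in H$.

(a) Put $s=\sigma\sqrt{\lambda_*}$, $v=z/\sqrt{\lambda_*}$ and $e=\mu_\sigma-\phi_0\in H$. Since $\LL^2\phi_0=\LL(\LL\pt+\ex)$, equations \eqref{eq:data} and \eqref{eq:mean} give
\[
(\LL^2+s^2I)e=s\LL v-s^2\phi_0 .
\]
By \eqref{eq:energy}, $\|\LL e\|^2\le\sigma^2(\|z\|^2+\lambda_*\|\phi_0\|^2)$, which yields the bound for finite rank. For any rank and any $a,b\in H$, the same equation can be written as
\[
(\LL^2+s^2I)(e-sa)=s\LL(v-\LL a-sb)-s^2(\phi_0-\LL b+sa).
\]
Apply \eqref{eq:energy}, divide by $s^2$ and let $s\to0$:
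\[
\limsup_{\sigma\to0}\|e\|^2\le\|v-\LL a\|^2+\|\phi_0-\LL b\|^2 .
\]
The right side can be made arbitrarily small because $\LL(H)$ is dense in $H$.

(b) Suppose that $\mu_\sigma$ is bounded along a sequence $\sigma_n\to0$, and let $m$ be the weak limit of a subsequence. Passing to the limit in \eqref{eq:mean} gives $\LL^2m=\LL(\LL\pt+P\ex)$. As $\LL$ is injective on $H$, we get $P\ex=\LL(m-\pt)\in\Ran(\LL)$, a contradiction.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{BH}
J.~C.~A. Barata and M.~S. Hussein.
The Moore--Penrose pseudoinverse: a tutorial review of the theory.
\emph{Brazilian Journal of Physics}, 42:146--165, 2012. Numbering as in arXiv:1110.6882.

\bibitem{BG}
A. Ben-Israel and T.~N.~E. Greville.
\emph{Generalized Inverses: Theory and Applications}.
Second edition, Springer, 2003.

\bibitem{CLLW}
N.~K. Chada, Q. Lang, F. Lu, and X. Wang.
A data-adaptive prior for Bayesian learning of kernels in operators.
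arXiv:2212.14163, 2022. Numbering as in the revised version.

\bibitem{EHN}
H.~W. Engl, M. Hanke, and A. Neubauer.
\emph{Regularization of Inverse Problems}.
Kluwer, 1996.

\bibitem{FS}
J.-P. Florens and A. Simoni.
Regularizing priors for linear inverse problems.
\emph{Econometric Theory}, 32(1):71--121, 2016.

\bibitem{LL}
Q. Lang and F. Lu.
Small noise analysis for Tikhonov and RKHS regularizations.
arXiv:2305.11055, 2023.

\bibitem{LLA}
F. Lu, Q. Lang, and Q. An.
Data adaptive RKHS Tikhonov regularization for learning kernels in operators.
\emph{Proceedings of Mathematical and Scientific Machine Learning}, PMLR 190:158--172, 2022. Numbering as in arXiv:2203.03791.

\bibitem{SST}
D. Sanz-Alonso, A.~M. Stuart, and A. Taeb.
Inverse problems and data assimilation.
arXiv:1810.06191, 2018.

\bibitem{Stuart}
A.~M. Stuart.
Inverse problems: a Bayesian perspective.
\emph{Acta Numerica}, 19:451--559, 2010.

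\bibitem{WLY}
J. Wang, F. Lu, and Y. Yu.
When rough data helps: a phase transition in convergence rates for kernel recovery in integral operators.
arXiv:2606.17672, 2026.

\end{thebibliography}
}

\end{document}
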